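# A Critical Dimension for Autoencoding with Subsampled CART Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the large-sample limit of the diffusion map of a greedy forest. The forests consist of CART trees grown on subsamples of size $m\le\sqrt n$, with all features considered at every split. We assume uniform features, Gaussian noise, and a generic smooth regression function that is strictly monotone in each feature. With $d\ge5$ features, the limit is not a Laplacian eigenmap. It is the eigenmap of an explicit jump operator on the population CART tree, whose conductances are the cube-root fluctuations of the split points. This holds at any diverging depth that stops polynomially short of the noise level and, for $d\ge17$, for trees grown down to slowly diverging leaf sizes. The threshold is sharp: for generic linear signals and depth-limited trees with $2\le d\le4$, the limit is a Laplacian. For $d\ge5$, the limiting code has dimension less than six. If the signal is also linear, four random combinations of a fixed number of diffusion coordinates suffice to decode all $d$ features.

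## 1 Introduction

A random forest (RF) [4] defines a kernel, and the leading eigenvectors of that kernel represent the data as the forest sees it. Vu et al. [23] turned this observation into an autoencoder, with the diffusion map as encoder and nearest neighbors as decoder. They offer two readings of the embedding. Their motivation comes from manifold learning, where the eigenvectors approximate eigenfunctions of a Laplace–Beltrami operator. Their first experiment suggests something closer to the recursive partition of a single tree. Neither reading is proved, and their notion of a consistent decoder presupposes a lossless encoder.

We show that for greedy trees, the number of features decides between the two readings. Trees grown on different subsamples almost agree on their splits. Diffusion crosses a split only through the thin layer on which they disagree, so every split acts as a resistor. Above four dimensions, most of the resistance lies near the root, and the embedding retains the tree. In four dimensions or fewer, it is spread over many small splits, which can average out to a Laplacian.

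Our results concern subsampled CART forests without feature subsampling, under the uniform-design, Gaussian-noise and monotonicity assumptions of Sect. 3. Our contributions are:

1. For $d\ge5$ and generic smooth signals, we prove that the eigenvalues and eigenvectors of the RF kernel converge to those of an explicit jump operator. This covers depth-limited trees and, for $d\ge17$, trees that split far into the noise.
2. For generic linear signals and depth-limited trees, we prove a Laplacian limit when $2\le d\le4$. The critical dimension is therefore exactly four.
3. For $d\ge5$, we show that the limiting code has dimension at most $6d/(d+2)$. For generic linear signals it is lossless at a fixed latent dimension, and remains so after a random projection to $\mathbb R^4$.

The splits are chosen from noisy labels, and we do not assume honesty.

Sect. 2 reviews related work. Sect. 3 identifies the encoder and Sect. 4 treats decoding. Sect. 5 discusses limitations and Sect. 6 concludes. All proofs are in Appx. A.

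## 2 Background

Let $A_b(x)$ be the leaf of tree $b$ that contains $x$. Given training points $X_1,\dots,X_n$, the RF kernel [14, 16, 23] is
$$k_n(x,x')=\frac1B\sum_{b=1}^B\frac{\mathbf 1\{x'\in A_b(x)\}}{\#\{l\le n:X_l\in A_b(x)\}}.$$
The matrix $\mathbf K=(k_n(X_l,X_{l'}))$ is an average of orthogonal projections. Write $1=\lambda_0\ge\lambda_1\ge\cdots$ for its eigenvalues and $V_0,V_1,\dots$ for orthonormal eigenvectors, with $V_0$ constant. The encoder of latent dimension $d_{\mathcal Z}$ is the Nyström extension
$$g_n(x)=\Big(\sqrt n\,\lambda_i^{-1}\sum_{l=1}^nk_n(x,X_l)V_{li}\Big)_{i=1}^{d_{\mathcal Z}}.$$
Diffusion for a fixed time multiplies the coordinates by powers of $\lambda_i$. These tend to one below, so we omit them.

Forest embeddings go back at least to Shi and Horvath [18]. Vu and Watson [24] obtain regression rates under an assumed eigenvalue decay for a reference kernel. They treat the corresponding behavior of the fitted kernel as a hypothesis. For neighborhood graphs, Laplacian limits are well understood [3, 7, 9, 19], but those graphs are built without labels. We follow the variational route of García Trillos and Slepčev [9], with the spectral framework of Kuwae and Shioya [13].

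The closest earlier work on the mechanism is that of Bühlmann and Yu [6]. They showed that CART split points fluctuate at the cube-root rate and that subsampled bagging smooths a tree on that scale. Banerjee and McKeague [1] developed the limit theory for one split, building on Kim and Pollard [12]. Our Lemma A.2 adapts their argument to a whole tree. Comparisons with the population tree appear in [17], its geometry under feature subsampling is studied in [15], and the level at which noise takes over is studied in [25]. None of these works identifies the spectrum of the kernel.

Operators driven by atomic resistance measures are known from random walks with strongly inhomogeneous conductances [8, 11, 21]. Our limit for linear signals is of this type. The projection argument in Sect. 4 is the probabilistic embedding argument of Barański et al. [2].

## 3 Encoding

A cut of a box $A$ on feature $j$ at threshold $y$ produces children $A^-$ and $A^+$. Let $\Delta$ be the mean of the regression function $f$ on $A^+$ minus its mean on $A^-$, and let $M$ be the average of these two means. The CART gain [5] is
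$$G_A(j,y)=\frac{|A^-||A^+|}{|A|}\,\Delta^2 .$$
The empirical gain $\hat G$ uses subsample proportions and label means instead.

**Definition 3.1 (Population tree).** Starting from $[0,1]^d$, maximize $G$ recursively, without stopping. Node $t$ has depth $|t|$, box $A_t$ and cut $(j_t,s_t)$. Its *wall* is $F_t=A_t\cap\{x_{j_t}=s_t\}$.

We assume the following.

- **(A1)** $X$ is uniform on $[0,1]^d$ with $d\ge2$, and $Y=f(X)+\varepsilon$. The noise $\varepsilon\sim N(0,\sigma^2)$ is independent of $X$, and $\sigma>0$.
- **(A2)** $f\in C^2([0,1]^d)$, and no partial derivative $\partial_jf$ vanishes anywhere.
- **(A3)** At every population node the maximizer of the gain is unique, and $\gamma_t:=-\partial_y^2G_{A_t}(j_t,s_t)>0$.
- **(A4)** The $B$ trees are grown on independently drawn subsamples of size $m$, without replacement. For some constant $C_0$, we have $m^2\le n\le m^{C_0}$ and $m\le B\le m^{C_0}$. Each split maximizes $\hat G$ over all features, with thresholds at sample values and a fixed rule for ties.
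- **(A5)** One of two stopping rules is used.
  - **(S)** Trees have depth $D\to\infty$, where $2^D\le m^{d/(d+2)-3\kappa}$ for some $\kappa>0$.
  - **(F)** $d\ge17$, and trees are grown as far as possible subject to a minimum leaf size $\nu\to\infty$, where $\nu\le m^{2/(d+2)}$.

Rule (S) allows depths almost up to the usual bias–variance optimum. Under (F), $\nu$ may grow arbitrarily slowly.

Assumption (A3) holds on a dense $G_\delta$ subset of the functions satisfying (A2); see Appx. A.1. It also holds for $f(x)=\sum_j\theta_jx_j$ if the $\theta_j$ are nonzero and no ratio $|\theta_i/\theta_j|$, $i\ne j$, is an integer power of two. We call such an $f$ *generic linear*.

**Definition 3.2 (Conductance).** Let $\Delta_t$ and $M_t$ refer to the cut at $t$, and put
$$\sigma_t^2=\int_{F_t}\big(\sigma^2+(f-M_t)^2\big),\qquad \alpha_t=\big(4|\Delta_t|\sigma_t/\gamma_t\big)^{2/3}.$$
Let the $Z_t$ be independent with Chernoff's law, that of $\arg\max_y\{W(y)-y^2\}$ for two-sided Brownian motion $W$. Define recursively
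$$S_t=\alpha_tZ_t+\sum_{t'}\pi_{tt'}S_{t'}.$$
The sum runs over the ancestors that create a face of $A_t$, and $\pi_{tt'}$ is the derivative of the optimal threshold of $A_t$ with respect to the position of that face. The *conductance* of the wall is $c_t=\frac12\mathbb E|S_t-S_t'|$, where $S_t'$ is an independent copy.

Put $L_k=2^{-k/d}$ and $\beta=(d+2)/3$. Let $\Pi_k$ be the projection of $L^2$ onto the functions that are constant on the population boxes of depth $k$. Let $\mathcal V$ be the union of these spaces.

**Definition 3.3 (Wall energy).** For $u\in\mathcal V$, with $[u]$ denoting the jump across a wall, set
$$\mathcal E(u)=\sum_tc_t\int_{F_t}[u]^2 .$$
Let $\mathcal H$ be the space of $u\in L^2$ for which $\|u\|_*^2:=\sum_{k\ge0}L_k^{-\beta}\|u-\Pi_ku\|^2$ is finite.

**Theorem 3.4 (Tree limit).** *Assume (A1)–(A5) and $d\ge5$.*

*(a) $\mathcal E$ extends to a closed form on $\mathcal H$ with $\mathcal E(u)\asymp\|u\|_*^2$. It has an orthonormal eigenbasis $\psi_0=1,\psi_1,\dots$ with eigenvalues $0=\mu_0<\mu_1\le\cdots$, and $\mu_i\asymp i^{(d+2)/(3d)}$.*

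*(b) For every fixed $i$, $\;m^{1/3}(1-\lambda_i)\to\mu_i$ in probability.*

*(c) Suppose $\mu_{d_{\mathcal Z}}<\mu_{d_{\mathcal Z}+1}$, and let $\psi=(\psi_1,\dots,\psi_{d_{\mathcal Z}})$. There are random orthogonal matrices $O_n$ such that $O_ng_n-\psi\to0$ in probability, both in $L^2([0,1]^d)$ and in mean square over the training points.*

*(d) Every $\psi_i$ has bounded variation, and its gradient is a measure concentrated on the walls. In particular, no nonconstant eigenfunction is weakly differentiable.*

The data fill a flat cube, yet the limiting eigenfunctions vary only by jumps. The limit is the same for every stopping rule in (A5). The exponent in (a) is that of Weyl's law in dimension $6d/(d+2)$ rather than $d$.

A short calculation explains the threshold. In a box of side $L$, the split point fluctuates by $\delta\approx(mL^{d-1})^{-1/3}$, and the wall has conductance of order $\delta$. A line meets about $1/L$ such walls, so their total resistance is about
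$$\frac1{L\delta}=m^{1/3}L^{(d-4)/3}.$$
The sum over dyadic scales converges exactly when $d>4$. The next theorem shows what happens otherwise.

For generic linear $f$, the walls lie on the hyperplanes $x_j=s$ with $s$ dyadic, and $c_t=c_{j,s}$ depends only on the hyperplane. Set
$$\tau_m=m^{-1/3}\Big(\sum_{k<D}L_k^{\beta-2}\Big)^{-1},\qquad a_{j,m}=m^{-1/3}\Big(\sum_s c_{j,s}^{-1}\Big)^{-1},$$
where the second sum is over the hyperplanes of depth less than $D$.

**Theorem 3.5 (Manifold limit).** *Assume (A1), (A4) and (S), with $f$ generic linear and $2\le d\le4$. Then $a_{j,m}\asymp\tau_m$. For every fixed $i\ge1$, the ratio of $1-\lambda_i$ to the $i$th nonzero Neumann eigenvalue of $-\sum_ja_{j,m}\partial_j^2$ tends to one in probability. Along any subsequence on which $a_{j,m}/\tau_m\to a_j$ for all $j$, Thm. 3.4(c) holds with the Neumann eigenpairs of $-\sum_ja_j\partial_j^2$.*

The eigenfunctions are now products of cosines. At the critical dimension $d=4$, we have $\tau_m\asymp m^{-1/3}/D$.

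## 4 Decoding

Because the limiting encoder is discontinuous, it can have an image of lower dimension than the data.

**Theorem 4.1 (Dimension of the code).** *In the setting of Thm. 3.4, for every $d_{\mathcal Z}$, the law of $\psi(X)$ is carried by a set of Hausdorff dimension at most $6d/(d+2)$, which is less than $\min(d,6)$.*

For linear signals, this collapse loses no information. We decode a code by averaging the inputs of its $\lceil an\rceil$ nearest training codes. Write $\hat X_a$ for the resulting reconstruction of a fresh point $X$.

**Theorem 4.2 (Four coordinates suffice).** *Assume (A1), (A4) and (A5), with $f$ generic linear and $d\ge5$. The following hold for every sufficiently large fixed $d_{\mathcal Z}$ with $\mu_{d_{\mathcal Z}}<\mu_{d_{\mathcal Z}+1}$.*

*(a) The closure of $\psi([0,1)^d)$ is totally disconnected and has upper box dimension at most $3d/(d-1)<4$. There is a continuous map $h$ with $h(\psi(x))=x$ for all $x\in[0,1)^d$.*

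*(b) Let $\Gamma$ be an independent $4\times d_{\mathcal Z}$ standard Gaussian matrix. For the code $g_n$, and also for the four-dimensional code $\Gamma g_n$,*
$$\lim_{a\downarrow0}\ \limsup_{n\to\infty}\ \mathbb E\|X-\hat X_a\|^2=0 .$$

Consequently, the $k$-NN decoder is consistent for some sequence with $k/n\to0$, and the latent dimension need not grow with $n$. The encoder behaves much like a digit expansion: each split writes a gap into the code, and deeper splits write geometrically smaller gaps.

## 5 Discussion

In the setting of Thm. 3.4, a plot of the embedding will show nested clusters even though the features are uniform and the signal is smooth. The gaps record where CART split and how reproducibly it did so. They should not be taken as evidence of clusters in the data. The manifold reading of [23] fails for these forests, while the tree reading holds in a precise form.

The results have several limitations. We do not treat feature subsampling, under which trees need not share their top splits. We also do not treat bootstrap samples, dependent features, non-monotone signals, or classification and unsupervised forests. The theorems therefore do not directly cover the experiments in [23]. The bound $d\ge17$ in (F) comes from a crude count of noise-driven cuts, and we do not know whether $d\ge5$ suffices there. Finally, we give no rates. Thm. 4.2 relies on very small gaps, so it does not promise accurate four-dimensional codes at practical sample sizes.

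## 6 Conclusion

For subsampled CART forests on generic monotone signals, we have identified the diffusion map as the eigenmap of a jump operator on the population tree when $d\ge5$. Linear signals show that this threshold cannot be lowered, and they give a lossless code of fixed dimension. The natural next questions are how much feature subsampling is needed to remove the walls, and what the limit is when subsamples are proportional to $n$.

## A Proofs

### A.1 Preliminaries

Constants $c,C$ may depend on $f,\sigma,d,\kappa,C_0$. The notation $\tilde O$ hides powers of $\log m$, and $m$ is always large. The signs of the $\partial_jf$ play no role, so we take them positive. We write $\mathbb P$ for the law of $(X,Y)$ and $\mathbb P_m$ for the empirical measure of one subsample.

Under (S), decrease $\kappa$ if necessary so that $\kappa\le1/(3d^2)$, and put $k_*=D$. Under (F), put $\kappa=1/(3d^2)$ and let $k_*$ be the largest integer with $2^{k_*}\le m^{d/(d+2)-3\kappa}$. Define
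$$\delta_k=(mL_k^{d-1})^{-1/3}=m^{-1/3}L_k^{1-\beta}.$$
For $k\le k_*$ we have $\delta_k\le L_km^{-\kappa}$ and $L_k\ge m^{-1/(d+2)}$.

We use four standard facts.

- **(T1)** There is an event $\Omega$ of probability at least $1-m^{-C_0-2}$ on which, for all boxes $R$ and $g\in\{1,f\}$,
$$|(\mathbb P_m-\mathbb P)(g\mathbf 1_R)|\le C\Big(\sqrt{\tfrac{|R|\log m}m}+\tfrac{\log m}m\Big),\qquad|\mathbb P_m(\varepsilon\mathbf 1_R)|\le C\sqrt{\tfrac{\mathbb P_m(R)\log m}m}.$$
The first bound follows from Bernstein's inequality and bracketing on a grid of mesh $1/m$. The second is a Gaussian union bound given the design.
- **(T2)** For a fixed box $R_0$ and square integrable $g$, we have $\mathbb E\sup_{R\subset R_0}|(\mathbb P_m-\mathbb P)(g\mathbf 1_R)|^2\le C\,\mathbb P(g^2\mathbf 1_{R_0})/m$, the supremum being over boxes [22, Thm. 2.14.1].
- **(T3)** A centered Gaussian random walk with $N$ steps stays above $-y$ with probability at most $C(1+y)/\sqrt N$.
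- **(T4)** Independent centered operators satisfy $\mathbb E\|\sum_i\xi_i\|_p^2\le Cp\sum_i\mathbb E\|\xi_i\|_p^2$ in the Schatten $p$-norm, for $p\ge2$ [20].

**Population gains.** Let $A$ have sides $l_j$ and longest side $L$, and let $p$ be the relative position of a cut on feature $j$. Then $G=|A|p(1-p)\Delta^2$, and $\Delta\asymp l_j$ by (A2). A cut with at least half the best gain therefore has $l_j\ge cL$ and $p\in[c,1-c]$. By induction, any tree made of such cuts has bounded aspect ratios and geometrically shrinking boxes.

For such boxes and any $x\in A$, Taylor expansion gives
$$G/(|A|l_j^2)=\tfrac14(\partial_jf(x))^2p(1-p)+O(L)$$
in $C^2$ as a function of $p$. Hence, beyond a fixed depth $K_0$, the function $G_A(j,\cdot)$ has second derivative of order $-L^d$. Its maximizer $s^*(A,j)$ is within $O(L^2)$ of the midpoint.

At this maximizer, the mean of $f$ over the cross-section equals $M$. Differentiating that equation gives the derivatives of $s^*$ with respect to the faces. They are $\frac12+O(L)$ for the two faces orthogonal to axis $j$, and $O(L)$ for the others. Finally, multiplying the volume fractions $\frac12+O(L)$ along a path shows that population boxes of depth $k$ have all sides of order $L_k$.

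**Genericity of (A3).** By the implicit function theorem, the set of $f$ satisfying (A2), and satisfying (A3) at depths less than $K$, is open in $C^2$. Given such an $f$ and a box of depth $K$, choose a maximizing cut $(j,s)$. Add to $f$ a small function $\varphi'(x_j)\chi(x_{-j})$ with compact support inside the box and $\int\chi=1$.

This leaves the cuts of the ancestors and the gains on other features unchanged. It changes $\sqrt{G(j,y)}$ by $\varphi(y)$ times a smooth nonvanishing weight. Choose $\varphi$ so that the change is a bump with a unique nondegenerate maximum at $s$. Doing this in each box gives (A3) at depth $K$. Baire's theorem completes the argument.

### A.2 Split points

**Lemma A.1 (Local expansion).** *On $\Omega$ the following hold.*

*(a) Nodes of depth $k\le k_*$ have all sides of order $L_k$.*

*(b) Up to any fixed depth, the tree splits on the features $j_t$, at thresholds $\hat s_t=s_t+O(\delta_{|t|}\log m)$. For generic linear $f$, this holds uniformly over $|t|<k_*$.*

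*(c) Suppose a node $A$ of depth $k<k_*$ is split on $j$ at $\hat s$. Put $s^*=s^*(A,j)$, $L=L_k$ and $\delta=\delta_k$. Then $|\hat s-s^*|\le\delta\log m$. For $|y-s^*|\le\delta\log^2m$,*
$$\hat G(y)-\hat G(s^*)=G(y)-G(s^*)-2\Delta\,(\mathbb P_m-\mathbb P)[(Y-M)\chi_y]+O(L^d\delta^2m^{-\kappa/4}).\tag{1}$$
*Here $\Delta$ and $M$ refer to the cut of $A$ at $s^*$, and $\chi_y=\mathbf 1_A(\mathbf 1\{x_j\le y\}-\mathbf 1\{x_j\le s^*\})$.*

*Proof.* We induct on the depth. Put $\zeta=(\log m/(mL^d))^{1/2}$, so that $\zeta\le\delta m^{-\kappa/3}$.

Fix $p_0>0$. For cuts with $p\in[p_0,1-p_0]$, (T1) bounds the errors of the child means and the relative errors of the child masses by $O(\zeta)$. For the remaining cuts, note that $\sqrt{\hat G}$ is a seminorm in the labels. Separating signal and noise gives $\sqrt{\hat G}\le CL^{1+d/2}\sqrt{p_0}+C\zeta L^{d/2}$. Since $p_0$ is arbitrary, $\sup|\hat G-G|=o(L^{d+2})$.

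Thus the empirical cut has at least half the best population gain, and $\hat s-s^*=o(L)$. At any fixed depth it uses feature $j_t$, by (A3). For generic linear $f$ this is true at all depths, because the best gains of different features differ by a factor bounded away from one.

Let $b_\pm$ be the population child means at $s^*$, and let $\hat b_\pm(y)$ be the empirical child means at $y$. Then
$$\hat G(y)=\text{const}-\sum_\pm\mathbb P_m\big[(Y-b_\pm)^2\mathbf 1_{A_y^\pm}\big]+\sum_\pm\mathbb P_m(A_y^\pm)\big(\hat b_\pm(y)-b_\pm\big)^2 .$$
The same identity holds for $G$. Between $s^*$ and $y$, the first sum changes by $2\Delta\,\mathbb P_m[(Y-M)\chi_y]$. With $w=|y-s^*|$, the second sum differs from its population version by $O(L^d\zeta(w+\zeta))$. This proves (1) with that remainder, for all cuts with $p\in[p_0,1-p_0]$.

At $y=\hat s$ the left side of (1) is nonnegative. By (T1),
$$cw^2\le\sqrt{w\delta^3\log m}+\delta^3\log m+\zeta(w+\zeta).$$
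Hence $w\le\delta\log m$, and (c) follows.

Beyond depth $K_0$, the volume fractions are $\frac12+O(L_k+m^{-\kappa}\log m)$. These errors have bounded sum along a path, which gives (a). Part (b) follows from (c) and the smooth dependence of $s^*$ on the box. In the linear case, $s^*$ is the midpoint and $\delta_k$ increases geometrically, so the bound is uniform. Nodes of depth at most $k_*$ contain many more than $\nu$ points, so the constraint in (F) has not yet been active. ∎

**Lemma A.2 (Fluctuations).**

*(a) $c_t\asymp L_{|t|}^{1-\beta}$.*

*(b) For fixed $t$, the variable $m^{1/3}(\hat s_t-s_t)\mathbf 1_\Omega$ is bounded in $L^2$ and converges in law to $S_t$.*

*(c) For generic linear $f$, the variable $(\hat s_t-s_t)\mathbf 1_\Omega/\delta_{|t|}$ is bounded in $L^2$, and its Wasserstein-1 distance from $m^{-1/3}S_t/\delta_{|t|}$ tends to zero. Both statements are uniform over $|t|<k_*$.*

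*Proof.* Write $L=L_{|t|}$ and $\delta=\delta_{|t|}$. We have $\Delta_t\asymp L$, $\sigma_t^2\asymp L^{d-1}$ and $\gamma_t\asymp L^d$, so $\alpha_t\asymp L^{1-\beta}$. Jensen's inequality gives $c_t\ge c\alpha_t$. Since $\sum_{t'}|\pi_{tt'}|\le1+O(L)$, the recursion gives $\|S_t\|_{L^2}\le CL^{1-\beta}$. This proves (a).

*Moments.* Let $s^*$ be the population optimum in the empirical box, and fix $a>0$. Suppose that $|\hat s_t-s_t|$ exceeds $(1+a)|s^*-s_t|$ and lies in $[w,2w]$, where $w\ge\delta$. Then $|\hat s_t-s^*|\ge c_aw$.

By (1), the empirical process of $Y-M$ must exceed $c_aL^{d-1}w^2$ on some sub-box of a fixed box of volume $CL^{d-1}w$. By (T2), applied to $Y$ and to $1$, this has probability at most $C_a(\delta/w)^3$. Summing over dyadic $w$ gives, on $\Omega$,
$$|\hat s_t-s_t|\le\max\big\{(1+a)|s^*-s_t|,\ \delta\xi_t\big\},\qquad\mathbb E\xi_t^2\le C_a .$$
Induction gives the moment bound in (b). In the linear case, $|s^*-s_t|$ is at most the largest error of an ancestor. Taking $1+a<\delta_{k+1}/\delta_k$ then gives the uniform bound in (c).

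*Fixed nodes.* In the empirical process term of (1), replace the empirical box by $A_t$ and $M$ by $M_t$. The slabs involved change by boxes of volume $\tilde O(\delta^2L^{d-2})$, so (T1) shows that the error is $o(L^{d-1}\delta^2)$.

By the functional central limit theorem for VC classes, as in [12], the remaining process converges on the scale $m^{-1/3}$ to $\sigma_tW_t$. The Brownian motions $W_t$ of different nodes are independent, since their slabs have negligible overlap. By tightness, the rescaled error converges to the maximizer of
$$-\tfrac12\gamma_t(y-y^*)^2-2\Delta_t\sigma_tW_t(y),\qquad y^*=\sum_{t'}\pi_{tt'}S_{t'} .$$
Inductively, $y^*$ is independent of $W_t$. Stationarity of increments and Brownian scaling show that the maximizer is $y^*+\alpha_tZ_t$, with $Z_t$ independent of the ancestors. This proves (b).

*Growing depth.* For (c), take any sequence of nodes whose depth diverges, and measure all errors in units of $\delta$. Pass to a subsequence along which the relative geometry of the $i$th ancestor stabilizes for each $i\ge0$, and all errors and local processes converge jointly. The preceding estimates still apply, since $\delta/L\le m^{-\kappa}$ and each slab contains on the order of $\delta^{-2}$ points.

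The limiting errors $S^{(i)}$ decay geometrically in $L^2$ as $i\to\infty$. Each one maximizes a Brownian motion minus a parabola. The Brownian motions are independent, and the parabola is centered at the average of two terms, each an older error or zero.

Restart this recursion at generation $r$, replacing all older errors by $+\eta$ or by $-\eta$. A maximizer is nondecreasing in the center, so the two restarted solutions enclose $S^{(0)}$ with probability tending to one as $r\to\infty$. Their difference has mean at most $2\eta$. In law, each obeys the linear recursion of Definition 3.2. Letting $r\to\infty$ and then $\eta\to0$ identifies the law of $S^{(0)}$ with the limit law of $m^{-1/3}S_t/\delta$. The $L^2$ bounds give Wasserstein convergence. ∎

For general $f$, deep nodes need not follow the population tree. We must still show that their cuts cannot concentrate. The difficulty is that a node depends on the same labels that determine its cut.

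**Lemma A.3 (Anti-concentration).** *For every $x\in[0,1]^d$, feature $j$, depth $K_0\le k<k_*$ and $\eta>0$,*
$$\Pr\big(\Omega,\text{ and the depth-}k\text{ node containing }x\text{ is split on }j\text{ within }\eta\text{ of }x_j\big)\le C\big(\eta/\delta_k+L_k^\kappa\big)^{1/8}.$$

*Proof.* Call the event $\mathcal A$. Write $s=x_j$, $L=L_k$, $\delta=\delta_k$ and $a=\eta/\delta+L^\kappa$. We may assume that $a$ is small, and we enlarge $\eta$ to $a\delta$. Note that $a\ge m^{-\kappa/4}$. Set
$$w=a^{1/8}\delta,\qquad U=L^{d-1}\delta^2=(L^{d-1}\delta/m)^{1/2}=1/(m\delta),$$
and choose $\rho\asymp Lm^{-\kappa/2}$ with $1/\rho$ an integer.

Divide the slab $\{|z_j-s|\le\rho\}$ into *columns*, using a grid of mesh $\rho$ in the other coordinates. We may assume that the slab lies inside the cube, since otherwise $\mathcal A$ is empty. On $\Omega$, each column holds on the order of $m\rho^d\ge m^\kappa$ points.

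*Step 1: finding the node without revealing its noise.* Reveal the design, all noise outside the slab, and the sum of the noise in each column. Starting from the cube, construct $k$ nested boxes containing $x$ as follows.

1. List the possible centers of the next cut. At depths less than $K_0$, this is the single pair $(j_t,s_t)$ of the corresponding population node. At greater depths, these are the pairs $(j',s^*(A,j'))$ of the current box $A$.
2. Discard any center on feature $j$ within $2\rho$ of $s$. Stop if no center remains.
3. For each center on a feature $j'\ne j$, reveal the noise in every column that comes within $\rho$ of its hyperplane.
4. Make the best empirical cut within $\rho$ of a remaining center, and keep the child containing $x$.

No cut considered here passes through an unrevealed column. All the gains can therefore be computed from what has been revealed.

On $\mathcal A$, every earlier cut on $j$ along the true path is at distance at least $cL>3\rho$ from $s$. By Lemma A.1, every true cut is within $\rho$ of its center. So on $\mathcal A$ the procedure ends at the true node $A$.

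Let $\mathcal G$ be the information revealed. Given $\mathcal G$, the unrevealed columns carry independent Gaussian noise conditioned on its sums. Replace the mean of the noise in each column by an independent copy. In the unrevealed columns, this produces variables $\tilde\varepsilon_i$ that are i.i.d. $N(0,\sigma^2)$ given $\mathcal G$.

*Step 2: a cut near $s$ confines a random walk.* Suppose that $s^*(A,j)\ge s$. This is a $\mathcal G$-measurable condition, and the other case is symmetric. On $\mathcal A$, concavity gives $G(y)-G(\hat s)\ge-CL^dw^2$ for $y\in[s+\eta,s+w]$. Since $\hat G(y)\le\hat G(\hat s)$, Eq. (1) yields
$$(\mathbb P_m-\mathbb P)\big[(Y-M)\mathbf 1\{X\in A,\ \hat s<X_j\le y\}\big]\ge-Ca^{1/4}U\tag{2}$$
for all such $y$.

Let $N(y)$ be $1/m$ times the sum of $\tilde\varepsilon_i$ over the points in unrevealed columns of $A$ with $s+\eta<X_{ij}\le y$. The left side of (2) differs from $N(y)$ by four terms.

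- The noise over $\hat s<X_j\le s+\eta$. By (T2), this is dominated by a variable of $L^2$ norm at most $C\sqrt a\,U$.
- The empirical process of $f-M$. Within $CL$ of $x$, both $f-f(x)$ and $M-f(x)$ are $O(L)$. So (T2) gives a dominating variable of $L^2$ norm at most $CLU\le C\sqrt a\,U$.
- The noise in revealed columns. The relevant region is a union of $\tilde O(1)$ boxes of volume $\tilde O(\rho L^{d-2}\delta)$. By (T1), it contributes $\tilde O(m^{-\kappa/4})U$.
- The change in column means. Fix $y$ and a rectangular block of columns within $CL$ of $x$. Given the design, this term is centered Gaussian. A fraction $\tilde O(m^{-\kappa/2})$ at most of each column's points lies in $(s+\eta,y]$, so the variance is $\tilde O(m^{-\kappa/2})U^2$. There are polynomially many blocks and relevant values of $y$, and the unrevealed part of $A$ consists of $\tilde O(1)$ blocks. The term is therefore uniformly $\tilde O(m^{-\kappa/4})U$, except with probability $1/m$.

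By Chebyshev's inequality, outside an event of probability $C\sqrt a$, the event $\mathcal A$ implies $\min_y mN(y)\ge-Ca^{1/4}/\delta$.

Given $\mathcal G$, the process $mN$ is a Gaussian random walk. On $\mathcal A$ it has at least $c\,mL^{d-1}w=ca^{1/8}/\delta^2$ steps, and this number is $\mathcal G$-measurable. By (T3), the probability is at most $C(a^{1/4}+\delta)a^{-1/16}\le Ca^{1/8}$. ∎

### A.3 Energy along lines

Let $\Pi$ be the projection of $L^2$ onto the functions constant on the leaves of one tree, and let $T_m=\mathbb E\Pi$. For $u\in L^2$, put
$$e(x)=\mathbb E\big(u(x)-\Pi u(x)\big)^2,\qquad Q_m(u)=\langle u,(I-T_m)u\rangle=\int e .$$
For $d\ge5$, put $\tau_m=m^{-1/3}$ and choose $\ell\asymp m^{-1/6}\log m$. For $d\le4$, keep $\tau_m$ from Sect. 3 and let $\ell$ be a small multiple of $L_D$. In both cases, take $1/\ell$ to be an integer.

Fix a line parallel to an axis. A cut *crosses* the line if it is orthogonal to the line and the line meets its node. Along the line, $\Pi u$ is constant between crossing cuts.

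Any interval of length at most $6\ell$ is, with probability $1-o(1)$ uniformly, crossed by at most one cut, and that cut has depth less than $k_*$. Indeed, on $\Omega$, crossing cuts of depth less than $k_*$ are at least $cL_{k_*}>6\ell$ apart. Under (S) there are no other cuts. Under (F), a deeper cut must sit at the coordinate of a sample point within $CL_{k_*}$ of the line. The expected number of such points over the interval is
$$O(m\ell L_{k_*}^{d-1})=\tilde O\big(m^{3/(d+2)+3\kappa-1/6}\big),$$
which tends to zero for $d\ge17$.

Divide the line into *segments* of length $\ell$. A *window* is a union of two consecutive segments. For a window $I$, let $k(I)$ be the least $k<k_*$ such that
$$\Pr(\Omega,\text{ and a cut of depth at most }k\text{ crosses }I)>1/10 .$$
If there is no such $k$, set $k(I)=\infty$ and $\delta_\infty=\infty$.

**Lemma A.4 (Windows).** *With $u_I$ denoting the mean of $u$ over $I$,*
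$$\frac1\ell\int_I(u-u_I)^2\le C\Big(\frac1{\delta_{k(I)}}+\frac1\ell\Big)\int_Ie .\tag{3}$$
*At most $C/L_k$ windows on a line have $k(I)\le k$. Moreover, let $d\ge5$, fix $K$, and let $J$ be an interval in a population box of depth $K$, at distance at least $\ell$ from its boundary. Then all windows in $J$ have $k(I)\ge K$, and at most $CL_K/L_k$ of them have $k(I)\le k$.*

*Proof.* Take two independent trees, and put $\eta=\min(c\delta_{k(I)},\ell)$ with $c$ small. We claim that with probability at least $1/2$, either one tree has no cut in $I$, or each has exactly one and these are at least $\eta$ apart.

Condition on the cut of the first tree. Up to events of probability $o(1)$, the second tree can violate the claim in three ways.

- It has a cut in $I$ of depth less than $k(I)$. This has probability at most $1/10$.
- It has a cut within $\eta$ of the first, of depth at least $\max(k(I),K_1)$. Summing Lemma A.3 over depths bounds this by $1/10$, if $K_1$ is a large constant and $c$ is small.
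- It has such a cut of depth in $[k(I),K_1)$. These finitely many cuts have atomless limit laws on the scale $m^{-1/3}$, by Lemma A.2(b). Decreasing $c$ again gives the bound $1/10$.

This proves the claim.

Let $v$ and $v'$ be the two projections of $u$. If one of them is constant on $I$, it bounds $\int_I(u-u_I)^2$ directly. Otherwise, suppose that the cut of $v$ lies to the left of the cut of $v'$. Let $q$ be the right value of $v$, and $q'$ the left value of $v'$. Between the cuts $v=q$ and $v'=q'$, so
$$\eta(q-q')^2\le2\int_I\big[(u-v)^2+(u-v')^2\big].$$
Comparing $u$ with $v$ to the right of the first cut and with $v'$ to its left gives
$$\int_I(u-q)^2\le C\frac\ell\eta\int_I\big[(u-v)^2+(u-v')^2\big].$$
The quantity $\int_I(u-u_I)^2$ is deterministic and no larger than the left side. Taking expectations on the event in the claim proves (3).

On $\Omega$, crossing cuts of depth at most $k$ are at least $cL_k$ apart. Summing crossing probabilities over windows gives both counts. By Lemma A.1(b), no cut of depth less than $K$ crosses $J$ on $\Omega$. ∎

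Let $\bar u$ be obtained by averaging $u$ over each segment. The counts give
$$\sum_I\big(\delta_{k(I)}^{-1}+\ell^{-1}\big)\le Cm^{1/3}\sum_{k<k_*}L_k^{\beta-2}+C\ell^{-2}\le C/\tau_m .$$
By (3) and Cauchy–Schwarz, on almost every line,
$$\mathrm{TV}(\bar u)^2\le\frac C{\tau_m}\int e,\qquad\int(u-\bar u)^2\le\frac{C\ell}{\tau_m}\int e ,\tag{4}$$
where $\mathrm{TV}$ denotes total variation.

Suppose that $\|u_m\|^2+Q_m(u_m)/\tau_m$ is bounded, and extend $u_m$ by zero. By (4), translating $u_m$ by $y$ along an axis changes it by $O(|y|+\ell)$ in squared norm. The Kolmogorov–Riesz criterion shows that $(u_m)$ is precompact in $L^2$. We call this property *compactness*.

**Lemma A.5 (Crossing a wall).** *Let $t$ be a fixed node if $d\ge5$, or any node with $|t|<D$ in the setting of Thm. 3.5. Put $\delta=\delta_{|t|}$. Take a line orthogonal to $F_t$ that meets it at least $\delta\log^2m$ from its boundary.*

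*Let $J_\pm$ be intervals on opposite sides of the wall, with lengths and distances to the wall at least $c\ell$. Let $u_\pm$ be the means of $u$ over them. Suppose that, with probability $1-o(1)$ uniformly, no other cut crosses their convex hull $I$.*

*Let $Z$ be the part of the line within $H\delta$ of the wall, where $H\le\log m$ diverges slowly enough. Then, uniformly,*
$$(1-o(1))\,m^{-1/3}c_t\,(u_+-u_-)^2\le\int_Ze+o(1)\int_Ie .$$

*Proof.* On the event that the cut at $\hat s_t$ lies between $J_-$ and $J_+$ and is the only one crossing $I$, the function $v=\Pi u$ takes two values $v_\pm$ there. They satisfy $(v_\pm-u_\pm)^2\le C\ell^{-1}\int_I(u-v)^2$.

Let $\check u$ equal $u_-$ to the left of $\hat s_t$ and $u_+$ to its right. Since $H\delta/\ell\to0$,
$$\int_Z(u-\check u)^2\le\int_Z(u-v)^2+o(1)\int_I(u-v)^2 .$$
Let $p_\pm(y)$ be the probability that the event holds and $y$ lies on the corresponding side of $\hat s_t$. The expectation of the left side on the event is
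$$\int_Z\big[p_-(u-u_-)^2+p_+(u-u_+)^2\big]\ge(u_+-u_-)^2\int_Zp_-p_+ .$$
Since $c_t=\int\Pr(S_t\le y)\Pr(S_t>y)\,dy$, Lemma A.2 shows that the last integral is $(1+o(1))m^{-1/3}c_t$. ∎

### A.4 From the energy to the kernel matrix

Recall that $Q_m/\tau_m$ *$\Gamma$-converges* to $Q$ if two conditions hold. First, $\liminf Q_m(u_m)/\tau_m\ge Q(u)$ whenever $u_m\to u$ in $L^2$. Second, each $u$ has such a sequence with $\limsup Q_m(u_m)/\tau_m\le Q(u)$.

**Lemma A.6 (Transfer).** *Suppose that $Q_m/\tau_m$ $\Gamma$-converges to a closed, densely defined form with compact resolvent and eigenpairs $(\mu_i,\psi_i)$, which vanishes exactly on constants. Then $(1-\lambda_i)/\tau_m\to\mu_i$ in probability, and Thm. 3.4(c) holds.*

*Proof.* *The mean operator.* Put $R_m=(I+(I-T_m)/\tau_m)^{-1}$, and let $R$ be the limiting resolvent. If $\phi_m\to\phi$ weakly, then $R_m\phi_m$ minimizes $Q_m(u)/\tau_m+\|u\|^2-2\langle\phi_m,u\rangle$. Compactness and $\Gamma$-convergence give $R_m\phi_m\to R\phi$ strongly. Since $R$ is compact, $\|R_m-R\|\to0$. So the leading rescaled eigenvalues and spectral projections of $T_m$ converge.

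*Finitely many trees.* Let $\hat T$ be the average of the $B$ leaf projections in $L^2$. Each has rank at most $m$, so its Schatten norm with $p=\log m$ is bounded. Given the data, $\hat T$ is an average of i.i.d. terms whose mean is a U-statistic. That U-statistic is an average of means of $\lfloor n/m\rfloor$ independent terms [10]. Applying (T4) twice gives
$$\mathbb E\|\hat T-T_m\|\le C\sqrt{\log m}\,\big(B^{-1/2}+(m/n)^{1/2}\big)=o(\tau_m).$$
The last step uses $\tau_m\ge m^{-1/2+c}$.

*Finitely many points.* With probability tending to one, all trees satisfy $\Omega$, and (T1) holds for the full sample. Let $v_0$ be a lower bound on the leaf volumes. Let $N$ bound the number of leaves of one tree that meet a given leaf of another.

Under (S), $v_0\asymp L_D^d$ and $N=O(1)$. Under (F), a bounding box is determined by at most $2d$ points. So the probability that $\nu$ subsample points fit in a box of volume $v_0$ is at most $m^{2d}(mv_0)^{\nu-2d}$. We may therefore take $v_0=m^{-21/20}$ for all trees, and $N\le CL_{k_*}^d/v_0$. In both cases,
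$$\omega:=\big(N\log n/(nv_0)\big)^{1/2}=o(\tau_m).$$

Index vectors $w$ by the leaves of all trees, and put
$$\Phi w=B^{-1/2}\sum_Aw_A\frac{\mathbf 1_A}{\sqrt{|A|}},\qquad\Phi_nw=B^{-1/2}\sum_Aw_A\frac{\mathbf 1_A}{\sqrt{\mathbb P_n(A)}} .$$
Then $\hat T=\Phi\Phi^*$ in $L^2$, and $\mathbf K=\Phi_n\Phi_n^*$ in $L^2(\mathbb P_n)$. Their nonzero eigenvalues are those of the corresponding Gram matrices.

By (T1), $\mathbb P_n(A)/|A|=1+O(\omega)$. By (T1) and Cauchy–Schwarz, for a leaf $A$ and any one tree with leaves $A'$,
$$\sum_{A'}\frac{\big|\mathbb P_n(A\cap A')-|A\cap A'|\big|}{\sqrt{|A||A'|}}\le C(\omega+\omega^2).$$
Bounding the norm of a symmetric matrix by its row sums shows that the Gram matrices differ by $O(\omega)$. Weyl's inequality gives the eigenvalue limits.

If $w$ is a unit eigenvector of the empirical Gram matrix with eigenvalue $\lambda$, the corresponding coordinate of $g_n$ is $\Phi_nw/\sqrt\lambda$. The relevant spectral gap has order $\tau_m$, so the Davis–Kahan theorem gives $O_ng_n\to\psi$ in $L^2$.

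Finally, fix $u\in\mathcal V$. Its empirical and Lebesgue means over leaves differ uniformly by $o(1)$, so $\|\Phi_n^*u-\Phi^*u\|\to0$. Hence the distance from a coordinate of $O_ng_n$ to $u$ is asymptotically the same in $L^2(\mathbb P_n)$ and in $L^2$. Approximating each $\psi_i$ by such a $u$ and using the law of large numbers gives convergence on the training points. ∎

### A.5 Proof of Thm. 3.4 (Tree limit)

Here $\beta>2$.

**Step 1: continuity of the form.** Put $D_i=\Pi_{i+1}-\Pi_i$. Then $\|u\|_*^2\asymp\sum_iL_i^{-\beta}\|D_iu\|^2$, so $\mathcal V$ is dense in $\mathcal H$. On walls of depth $k$ we have $[u]=\sum_{i\ge k}[D_iu]$, and
$$\sum_{|t|=k}\int_{F_t}[D_iu]^2\le CL_i^{-1}\|D_iu\|^2 .$$
By Lemma A.2(a) and Young's convolution inequality,
$$\mathcal E(u)\le C\sum_k\Big(\sum_{i\ge k}(L_i/L_k)^{(\beta-1)/2}\,L_i^{-\beta/2}\|D_iu\|\Big)^2\le C\|u\|_*^2 .$$
Thus the jumps and the series defining $\mathcal E$ extend continuously to $\mathcal H$. Set $\mathcal E=\infty$ outside $\mathcal H$.

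**Step 2: upper bound.** Let $u\in\mathcal V$. On $\Omega$, let $\hat u$ assign the values of $u$ to the corresponding empirical nodes, and set $\hat u=0$ otherwise. Then $\hat u$ is constant on leaves, and $u_m:=\mathbb E\hat u\to u$. With $\hat u'$ an independent copy,
$$Q_m(u_m)\le\mathbb E\|u_m-\hat u\|^2=\tfrac12\mathbb E\|\hat u-\hat u'\|^2 .\tag{5}$$
When both trees satisfy $\Omega$, the two functions differ by $\pm[u]$ on the slabs between $\hat s_t$ and $\hat s_t'$, and agree elsewhere. The exceptions lie near the edges of the boxes and have total volume $\tilde O(m^{-2/3})$. Lemma A.2(b) gives $\limsup m^{1/3}Q_m(u_m)\le\mathcal E(u)$. A diagonal argument extends this to $\mathcal H$.

**Step 3: regularity of limits.** Suppose that $u_m\to u$ and $m^{1/3}Q_m(u_m)\to q<\infty$. Let $e_m$ be $m^{1/3}$ times the energy density of $u_m$.

Fix $K$, and let $J$ be a union of segments as in Lemma A.4. Put $\omega_K(I)=(L_{k(I)}/L_K)^{(\beta-2)/2}$, with $\omega_K(I)=0$ if $k(I)=\infty$. The counts in that lemma give
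$$\sum_{I\subset J,\ k(I)<\infty}\frac{L_{k(I)}^{\beta-1}}{\omega_K(I)}\le CL_K^{\beta-1}\sum_{k\ge K}(L_k/L_K)^{(\beta-2)/2}\le CL_K^{\beta-1}.$$
Since $m^{-1/3}\ell^{-2}\to0$, Eq. (3) and Cauchy–Schwarz yield
$$\mathrm{TV}_J(\bar u_m)^2\le CL_K^{\beta-1}\sum_{I\subset J}\omega_K(I)\int_Ie_m+o(1)\int_Je_m .\tag{6}$$

Shrink each population box of depth $K$ by between $\ell$ and $2\ell$ on every side, so that it consists of whole segments. By the Efron–Stein inequality, the variance of $u_m$ on the shrunken box is at most the sum of its mean variances along the $d$ axes. Bound these by (6) and the second part of (4).

Sum over boxes, multiply by $L_K^{-\beta}$, and sum over $K\le K'$. Each window receives total weight $\sum_{K\le k(I)}\omega_K(I)\le C$. Letting $m\to\infty$ and then $K'\to\infty$ gives
$$\|u\|_*^2\le Cq .\tag{7}$$

**Step 4: lower bound.** Fix $t$ and $K>|t|$. The wall $F_t$ is tiled by the common faces of pairs of boxes of depth $K$. Consider a line through such a face, at least $\ell$ from the boundary of the face. In each of the two boxes, take the maximal union of segments at distance at least $\ell$ from the boundary.

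Apply Lemma A.5 to the two segments nearest the wall. By (6), the mean of $u_m$ on each of these segments differs from its mean on the corresponding union by at most $C(L_K^{\beta-1}+o(1))^{1/2}(\int e_m)^{1/2}$, the integral being along the line.

As $m\to\infty$, the means over the unions converge in $L^2(F_t)$ to the means of $u$ along the line in the two boxes. These differ from the two values of $\Pi_Ku$ by at most $CL_K^{-1/2}\|u-\Pi_Ku\|$ in $L^2(F_t)$.

Let $Z_t$ be the set of points within $H\delta_{|t|}$ of $F_t$ whose projection onto $F_t$ is at least $\ell$ from its boundary. Combining the estimates with (7) gives
$$\big\|[\Pi_Ku]\big\|_{L^2(F_t)}\le\Big(c_t^{-1}\liminf_m\int_{Z_t}e_m\Big)^{1/2}+C\big(L_K^{\beta-1}q\big)^{1/2}.$$
Letting $K\to\infty$, we obtain $c_t\int_{F_t}[u]^2\le\liminf\int_{Z_t}e_m$. Any finitely many of the sets $Z_t$ are disjoint for large $m$. Hence $\mathcal E(u)\le q$, and $m^{1/3}Q_m$ $\Gamma$-converges to $\mathcal E$.

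**Step 5: conclusion.** Applying (7) to the sequences of Step 2 gives $\|u\|_*^2\le C\mathcal E(u)$. So $\mathcal E$ is closed and comparable to the diagonal form with eigenvalues $L_k^{-\beta}$ of multiplicity $2^k$. The min–max principle gives (a), and Lemma A.6 gives (b) and (c).

For (d), the gradient of $D_iu$ is a measure on the walls. Its total mass is at most $CL_i^{-1}\|D_iu\|\le CL_i^{\beta/2-1}\|u\|_*$. These bounds are summable because $\beta>2$. ∎

### A.6 Proof of Thm. 3.5 (Manifold limit)

All population nodes of a given depth are congruent and are bisected on the same feature. Each feature is used at least once in every block of boundedly many levels. Lemma A.2(a) therefore gives $a_{j,m}\asymp\tau_m$, and the sums $\sum_sc_{j,s}^{-1}$ diverge as $D\to\infty$. Pass to a subsequence on which $a_{j,m}/\tau_m\to a_j$.

**Resistance becomes uniform.** Put $w_{j,s}=c_{j,s}^{-1}/\sum_{s'}c_{j,s'}^{-1}$ and $R_j(y)=\sum_{s<y}w_{j,s}$. Fix $r$, and compare walls at the same relative position inside two dyadic intervals of length $2^{-r}$.

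In Definition 3.2, the terms created inside the two intervals have the same law. The older terms are $O_r(1)$ in $L^1$. So the two conductances differ by $O_r(1)$, and their ratio tends to one with depth. Since the total resistance diverges, the $2^r$ intervals carry asymptotically equal weight. Thus $R_j(y)\to y$ uniformly.

**Lower bound.** Let $u_m\to u$ with $Q_m(u_m)/\tau_m$ bounded. Consider the lines in direction $j$ that stay at least $\delta_D\log^2m$ from the boundary and from all walls parallel to them. They fill a fraction $1-o(1)$ of the cube.

On each such line, let $\tilde u$ equal, on every population leaf interval, the mean of $u_m$ over the middle half of that interval. Set $\tilde u=0$ on the other lines. By (4), $\tilde u\to u$ in $L^2$.

Let $Z^j$ be the union of the sets $Z$ of Lemma A.5 over these lines. By Lemma A.1(b), that lemma applies at every wall. Summing it gives
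$$m^{-1/3}\int\sum_sc_{j,s}[\tilde u]_s^2\,dx_{-j}\le\int_{Z^j}e+o(\tau_m).$$
For a smooth test function $\phi$ with compact support, summation by parts and Cauchy–Schwarz give
$$a_{j,m}\Big(\int\tilde u\,\partial_j\phi\Big)^2\le\Big(\int_{Z^j}e+o(\tau_m)\Big)\int\sum_sw_{j,s}\,\phi(s,x_{-j})^2\,dx_{-j}.$$
The last factor tends to $\|\phi\|^2$. The sets $Z^j$ are disjoint for different $j$. Hence $u\in H^1$, and
$$\sum_ja_j\|\partial_ju\|^2\le\liminf Q_m(u_m)/\tau_m .$$

**Upper bound.** For smooth $u$, the function $u(R_1(x_1),\dots,R_d(x_d))$ is constant on the population leaves and converges uniformly to $u$. Its jump at the wall $(j,s)$ is $(\partial_ju+o(1))w_{j,s}$. Copy it onto the empirical tree and apply (5). By Lemma A.2(c), the slabs contribute
$$(1+o(1))\sum_j\sum_sm^{-1/3}c_{j,s}w_{j,s}^2\int(\partial_ju+o(1))^2\,dx_{-j}=\sum_ja_{j,m}\|\partial_ju\|^2+o(\tau_m).$$

It remains to account for points close to two or more walls. At such a point, the squared difference of the two copies is at most a constant times the sum of the corresponding $w_{j,s}^2$. Near a wall of depth $k$, these points occupy volume $\tilde O(\delta_k\delta_D/L_D)$. Their total contribution is therefore $\tilde O(m^{-\kappa})\tau_m$.

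Smooth functions are dense in $H^1$, so $Q_m/\tau_m$ $\Gamma$-converges to $\sum_ja_j\|\partial_ju\|^2$. Lemma A.6 now applies. Every subsequence has a further subsequence of the kind considered, which gives the statement about eigenvalue ratios. ∎

### A.7 Proof of Thm. 4.1 (Dimension of the code)

By Thm. 3.4(a), $\|\psi-\Pi_k\psi\|^2\le CL_k^\beta$. Chebyshev's inequality and the Borel–Cantelli lemma show that, almost surely,
$$|\psi(X)-\Pi_k\psi(X)|\le kL_k^{\beta/2}\quad\text{for all large }k .$$
The function $\Pi_k\psi$ takes at most $L_k^{-d}$ values. So $\psi(X)$ lies almost surely in a countable union of sets, each covered for all large $k$ by $L_k^{-d}$ balls of radius $kL_k^{\beta/2}$. This union has Hausdorff dimension at most $2d/\beta=6d/(d+2)$. ∎

### A.8 Proof of Thm. 4.2 (Four coordinates suffice)

**(a)** For generic linear $f$, the form $\mathcal E$ is the tensor sum of $d$ one-dimensional forms. The $j$th form acts on functions $\phi=\text{const}+\sum_sb_s\mathbf 1_{[s,1]}$ by $\sum_sc_{j,s}b_s^2$. For $s$ of dyadic generation $r$, we have $c_{j,s}\asymp2^{r(d-1)/3}$, so $\sum_sc_{j,s}^{-1}<\infty$. The eigenspaces of $\mathcal E$ are spanned by products of one-dimensional eigenfunctions, which we take to be right-continuous.

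Testing the eigenvalue equation against $\mathbf 1_{[s,1]}$ gives
$$c_{j,s}b_s=\mu\int_s^1\phi .\tag{8}$$
Hence $|b_s|\le C2^{-r(d-1)/3}$ in generation $r$, where $C$ now depends on $d_{\mathcal Z}$. Since $(d-1)/3>1$, the oscillation of $\phi$ on a half-open dyadic interval of length $2^{-r}$ obeys a bound of the same form. The image of $\psi$ is thus covered by $2^{rd}$ sets of diameter $C2^{-r(d-1)/3}$. This gives the dimension bound.

The variance of $\phi$ is $\sum_{s,s'}b_sb_{s'}(s\wedge s'-ss')$. Replacing $b_s$ by $|b_s|$ preserves the energy and cannot decrease the variance. So the first nonconstant eigenfunction $\phi_j$ can be chosen nondecreasing. It has mean zero, and (8) then gives $b_s>0$ for every dyadic $s\in(0,1)$.

Take $d_{\mathcal Z}$ large enough that every $\phi_j(x_j)$ lies in the span of the coordinates of $\psi$. A linear map then sends $\psi(x)$ to $(\phi_j(x_j))_j$. The generalized inverse of a strictly increasing function is continuous, which gives $h$. The positive jumps also separate the images of distinct dyadic cubes of each generation. These images have vanishing diameters, so the closure $\mathcal K$ of the image is totally disconnected.

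**(b)** Fix $z\in\mathcal K$ and $\rho>0$. Cover $\{z'\in\mathcal K:|z'-z|\ge\rho\}$ by $O(\eta^{-3d/(d-1)})$ balls of radius $\eta$. On the event $\|\Gamma\|\le H$, a given ball contains a point with $\Gamma z'=\Gamma z$ with probability at most $C(H\eta/\rho)^4$.

Let $\eta\to0$, and then let $\rho\to0$ and $H\to\infty$. Almost surely, no other point of $\mathcal K$ has the same projection as $z$. By Fubini's theorem, this holds at $z=\psi(x)$ for almost every $(\Gamma,x)$.

The matrix $\Gamma O_n^\top$ is again standard Gaussian and independent of the data. We may therefore assume that $O_n=I$. Fix a pair $(\Gamma,x)$ as above, with $\Gamma\psi(x)$ in the support of the law of $\Gamma\psi(X)$, and fix $\epsilon>0$. Compactness of $\mathcal K$ and continuity of $h$ give $\rho>0$ such that
$$|\Gamma\psi(x')-\Gamma\psi(x)|\le5\rho\quad\Longrightarrow\quad|x'-x|\le\epsilon .$$

Let $a$ be less than the mass of the ball of radius $\rho$ around $\Gamma\psi(x)$. By Thm. 3.4(c), the test code and all but $o(n)$ training codes are within $\rho/2$ of their limits, with probability tending to one. Then more than $an$ training codes lie within $2\rho$ of the test code. All but $o(n)$ of the $\lceil an\rceil$ nearest therefore have inputs within $\epsilon$ of $x$.

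The reconstruction error is at most $\epsilon+o(1)$, and bounded convergence over $(\Gamma,x)$ proves the claim. The same argument with $\Gamma$ replaced by the identity covers the code $g_n$. ∎
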